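# List-Decodable LDA of Separated Location Mixtures With Unknown Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fisher's linear discriminant analysis (LDA) requires labels, and its efficient unsupervised substitutes rely on restrictive models of the class shape. This work considers $c$ classes in dimension $p$ that are translates of one unknown distribution, with arbitrary means. The only distributional condition is a bound on the standardized moments of the projected data, up to an order depending on $c$. For fixed $c$, moment bound and accuracy, we prove that a polynomial-time algorithm turns unlabelled samples into a list approximating every direction whose Fisher ratio exceeds a constant independent of $p$. A list is unavoidable, and the constants are not explicit. A second theorem assumes priors bounded below and noise with a small moment of order $4c-2$ on the whole $r$-dimensional discriminant subspace. The noise may then be adversarial in all other directions, $O(p^{2c-1})$ samples suffice, and the list has size $O(p^{r+\varepsilon})$.**

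***Index Terms*—Fisher's linear discriminant analysis, list decoding, location mixtures, L1-norm, unsupervised learning.**

## I. Introduction

Linear discriminant analysis (LDA) [1] ranks the projections of a dataset by their ratio of between-class to within-class variance. Both variances are computed from labels, which are often scarce. Martín-Clemente and Zarzoso [2] showed that labels can sometimes be dispensed with: after whitening, L1-norm principal component analysis (L1-PCA) [3] points along Fisher's direction. Their analysis covers two separated Gaussian classes and limiting regimes of the multiclass case. It leaves open general non-Gaussian data, unbalanced classes, and the cost of finding the right direction in high dimension.

The efficient methods in the literature restrict the class shape. Kurtosis-based projection pursuit [4], [5] and isotropic PCA [6] are analyzed for Gaussian mixtures. Davis, Díaz and Wang [7] study a Max-Cut program equivalent to whitened L1-PCA. Their efficient algorithm treats two Gaussians, and their non-Gaussian multiclass guarantee concerns a $k$-means program. Two balanced elliptical classes with positive excess kurtosis are handled in [8]. Sum-of-squares methods cluster Gaussian or certifiably anti-concentrated components [9]–[11], and some further families in quasi-polynomial time [12]. Independent component analysis, also linked to L1-PCA [13], has been extended to general backgrounds in [14], under independence of the signal subspace from its complement. A location mixture need not have that property.

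We assume only that the classes share the same shape and that finitely many moments are bounded. The common shape may be skewed, discrete or multimodal, and the means may lie in any position. Theorem 1 shows that, for a fixed number of classes and a fixed moment bound, all directions with a sufficiently large constant Fisher ratio can be approximately listed in polynomial time. The other discriminant directions may be arbitrarily noisy, and some classes may overlap. Theorem 2 gives explicit exponents and tolerates adversarial noise when the priors are bounded below and the whole discriminant subspace has low dispersion. We know of no published result that implies either theorem.

Several tools are borrowed. Gaussian contraction followed by spectral truncation comes from tensor decomposition [15], [16]. Appell polynomials are classical [17]. Lists of clusterings were introduced in [18]. The model of Theorem 2 is patterned on semirandom planted problems [19], and its iteration is a quantum trajectory in the sense of [20].

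Section II fixes the model, and Section III proves the main theorem. Section IV treats the low dispersion regime. Section V gives limiting examples, and Section VI concludes.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $\|\cdot\|_s$ for $L^s$ norms. Symmetric tensors of order $k$ form the space $\mathrm{Sym}^k$. Running times count real arithmetic operations, Gaussian draws and standard matrix decompositions. We take $p\ge2$.

## II. Background

### A. Assumptions

*Assumption A1:* The observation is
$$x=m+\xi\in\mathbb R^p,\qquad m=\mu_\ell .$$
The label $\ell\in\{1,\dots,c\}$ has priors $\pi_i$, and the noise $\xi$ is independent of $\ell$. The covariance of $x$ is invertible. Without loss of generality, $\mathrm Em=\mathrm E\xi=0$.

*Assumption A2:* For every $b\in\mathbb R^p$,
$$\|b^\top x\|_q\le K\|b^\top x\|_2,\qquad\text{where } q=4D,\quad D=c^2+(c^2+1)^c .$$

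If the noise satisfies this inequality and all priors are at least $\pi_0$, then A2 holds with constant $K+\pi_0^{-1/2}$.

### B. LDA Formulation and L1-PCA

Let $S_W=\mathrm{Cov}(\xi)$ and $S_B=\mathrm{Cov}(m)$. The Fisher ratio of a direction $a$ is
$$J(a)=\frac{a^\top S_Ba}{a^\top S_Wa}\in[0,\infty].$$
Both assumptions are invariant under invertible linear maps, so we work with whitened data, $S_W+S_B=I$. For unit $a$ and square-integrable $f$,
$$\|a^\top\xi\|_2^2=\frac1{1+J(a)},\qquad |\mathrm E[fx]|\le\|f\|_2. \tag{1}$$
L1-PCA maximizes $\mathrm E|w^\top x|$ over unit vectors, usually through the iteration [3]
$$w\leftarrow\frac{\mathrm E[x\,\mathrm{sign}(w^\top x)]}{|\mathrm E[x\,\mathrm{sign}(w^\top x)]|}. \tag{2}$$

### C. Appell Tensors

For a random vector $v$, define $P_k^v(u)\in\mathrm{Sym}^k$ by the formal series
$$\frac{e^{t^\top u}}{\mathrm Ee^{t^\top v}}=\sum_{k\ge0}\langle P_k^v(u),t^{\otimes k}\rangle .$$
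Thus $P_k^v(u)$ is a polynomial in $u$ and in the moments of $v$ of order at most $k$. It satisfies $P_k^{Bv}(Bu)=B^{\otimes k}P_k^v(u)$.

Every polynomial $G$ of degree at most $D$ has the expansion
$$G(u)=\sum_{k=0}^D\langle\mathrm E\nabla^kG(v),P_k^v(u)\rangle, \tag{3}$$
as one sees by comparing coefficients in $t$ for $G(u)=e^{t^\top u}$. By a dimension count, the tensors $\mathrm E\nabla^kG(v)$ can be prescribed freely.

Under A1 the generating series of $x$ factors into those of $m$ and $\xi$, and the latter has mean one. Hence
$$\mathrm E[P_k^x(x)\mid\ell]=P_k^m(m). \tag{4}$$

## III. LDA Without Labels Under Unknown Noise

**Theorem 1.** *For every $c\ge2$, $K$ and $\varepsilon\in(0,1)$ there are constants $J_0,C$ and a randomized algorithm with the following property. Under A1 and A2, it uses at most $p^C$ independent unlabelled samples and $p^C$ operations, and outputs a list of vectors. With probability at least $0.99$, for every $a$ with $\mathrm{Var}(a^\top x)=1$ and $J(a)\ge J_0$, the list contains a vector $w$ with*
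$$\mathrm{Var}(w^\top x-a^\top x)\le\varepsilon^2 .$$

The constants $J_0$ and $C$ come from a compactness argument, and we give no bound on them.

### A. Justification of the Approach

The moment tensors of the noise can exceed those of the means by powers of $p$. By (4), however, the class means of the Appell tensors do not involve the noise. Capping the large eigenvalues of their covariance therefore preserves the class information.

From the capped covariance we build a bounded family of linear maps. For any tensor near $a^{\otimes c}$, some member of the family sends it back almost exactly to $a^{\otimes c}$ and has nearly bounded rank. A Gaussian choice of member imitates this map with constant probability. It thereby shrinks a search space by a constant factor without accumulating error, and $O(\log p)$ such steps locate $a$.

### B. Theoretical Analysis

*1) Capped Covariance:* Let $\mathbb S=\bigoplus_{k=1}^D\mathrm{Sym}^k$, whose first summand is $\mathbb R^p$, and let $\Phi=(P_k^x(x))_{k=1}^D$. For $f\in L^2(\ell,\xi)$ put $\Gamma f=\mathrm E[f\Phi]$, so that $\Gamma^*\Theta=\langle\Theta,\Phi\rangle$. The covariance $\Sigma=\Gamma\Gamma^*$ of $\Phi$ requires no labels. For $\Lambda\ge1$ define
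$$R=(I+\Gamma^*\Gamma/\Lambda)^{-1},\qquad \Sigma_\Lambda=\Sigma(I+\Sigma/\Lambda)^{-1}=\Gamma R\Gamma^* .$$
Since $\Gamma R=(I+\Sigma/\Lambda)^{-1}\Gamma$, the spectral theorem gives
$$\|\Sigma_\Lambda\|\le\Lambda,\qquad\|\Gamma R\|\le\sqrt\Lambda,\qquad|\Gamma Rf-\Gamma f|\le\Lambda^{-1/2}\|\Gamma^*\Gamma f\|_2 . \tag{5}$$

*2) Pencils:* A *pencil* is a family of linear maps $T_h:X\to Y$ depending linearly on a vector $h$ in a Euclidean space $H$. Its norm is that of the associated map $X\to Y\otimes H$:
$$\|T\|^2=\max_{|v|=1}\sum_j|T_{e_j}v|^2,$$
where $(e_j)$ is an orthonormal basis of $H$. In particular, $\|T_h\|\le|h|\,\|T\|$.

Compositions and tensor products of members of two pencils are members of a pencil on $H\otimes H'$, of norm at most $\|T\|\|T'\|$. Sums are members of a pencil on $H\oplus H'$, of norm at most $\|T\|+\|T'\|$. Contracting specified indices of a tensor against $h$ is a pencil of norm one.

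A *reduction to order $d$* is a map $\mathbb S^{\otimes c}\to\mathrm{Sym}^d$ formed as follows. Choose orders $k_1,\dots,k_c$ and integers $0\le d_i\le k_i$ with sum $d$. In the corresponding component, keep the first $d_i$ indices of the $i$th factor, contract the others against an arbitrary tensor, and symmetrize. Then add the results over all choices. Reductions to order $d$ form a pencil whose norm is bounded in terms of $c$.

Consider the maps
$$B^{\otimes c}\circ\Big(\sum_{\mathbf d\in\{1,\dots,c-1\}^c}F_{\mathbf d}\Big)\circ\Sigma_\Lambda^{\otimes c}\quad\text{on }(\mathbb R^p)^{\otimes c}. \tag{6}$$
Here $F_{\mathbf d}$ is any reduction to order $d_1+\dots+d_c$, with its output read as an element of $\mathrm{Sym}^{d_1}\otimes\dots\otimes\mathrm{Sym}^{d_c}\subset\mathbb S^{\otimes c}$. The map $B:\mathbb S\to\mathbb R^p$ applies $\Sigma_\Lambda$, contracts all but the first index of each component against an arbitrary tensor, and adds the results.

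By the rules above, all maps (6) belong to one pencil $T^\Lambda$ of norm $O(\Lambda^{2c})$. This pencil is computable from $\Sigma$ in polynomial time.

*3) Two Algebraic Facts:* Let $\bar m$ be a centred vector with at most $c$ values, in a space of dimension at most $c$. Let $a$ be a unit vector, put $\bar y=a^\top\bar m$, and suppose that
$$\mathrm E[\bar m\bar y]=a. \tag{7}$$
Set $\zeta=(\mathrm E[\bar yP_k^{\bar m}(\bar m)])_{k=1}^D$. Appendix A proves the next two lemmas.

**Lemma 1.** *For each $1\le d<c^2$, some reduction to order $d$ maps $\zeta^{\otimes c}$ to $a^{\otimes d}$.*

**Lemma 2.** *There is a polynomial $\psi$ of degree less than $D$, vanishing at the values of $\bar y$, such that the map*
$$\mathcal Ng=-\sum_{k\ge0}\mathrm E[\bar m\,\psi^{(k)}(\bar y)]\;\mathrm E[g\,P_k^{\bar y}(\bar y)],$$
*defined on functions $g$ of $\bar y$, annihilates constants and satisfies $\mathcal Ng_*=a$ for some $g_*$.*

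*4) The Restoring Member:*

**Proposition 1.** *There are $J_0,\Lambda_0$, depending only on $c,K,\varepsilon$, such that the following holds under A1 and A2. Let $a$ be a unit vector with $J(a)\ge J_0$. Then for some integer $\Lambda\le\Lambda_0$, with $\theta=\varepsilon\Lambda^{-c-1}/6$, every $v$ with $|v-a^{\otimes c}|\le\theta$ admits an $h$ such that:*

1. *$|h|\le\Lambda$ and $|T_h^\Lambda v-a^{\otimes c}|\le\theta/20$;*
2. *$T_h^\Lambda$ is within $\theta/20$, in operator norm, of a map of rank at most $c^c$.*

*Proof.* Otherwise there is a sequence of models and directions with $J(a)\to\infty$ whose $n$th term fails for every $\Lambda\le n$. The dimension may vary along the sequence. We find one $\Lambda$ that works for all late terms of a subsequence.

*Step 1: the limit.* Rotate so that $a$ is the first coordinate vector and the means lie in the span of the first $\min(c,p)$ coordinates. Jensen's inequality gives $\pi_i|\mu_i|^q\le K^q$. Pass to a subsequence on which $\min(c,p)$ is constant, the priors converge, and $\mu_i\to\bar\mu_i$ whenever $\lim\pi_i>0$. For the other classes, let $\bar\mu_i$ equal the limit mean of one fixed surviving class.

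Put $\bar m=\bar\mu_\ell$, $\bar y=a^\top\bar m$ and $y=a^\top x$. For each $s<q$ we have $\|m-\bar m\|_s\to0$, because a vanishing class has $\pi_i|\mu_i|^s\le K^s\pi_i^{1-s/q}$. By (1) and interpolation with A2, also $\|y-\bar y\|_s\to0$. Since $\mathrm E[xy]=a$, the limiting law of $\bar m$ satisfies (7).

Take $\zeta,\psi,\mathcal N,g_*$ from that law. Below, $O(\cdot)$ is uniform in $n$ and $\Lambda$, while $o(1)$ refers to $n\to\infty$ with $\Lambda$ fixed.

*Step 2: class information survives capping.* Let $f$ be a fixed function of $\bar y$. By (4), $\Gamma f$ has bounded norm and involves only the first $c$ coordinates. A2 then gives $\|\Gamma^*\Gamma f\|_2=O(1)$, so (5) yields
$$\Gamma Rf=\Gamma f+O(\Lambda^{-1/2}). \tag{8}$$
In particular,
$$\Sigma_\Lambda a=\Gamma Ry=\zeta+O(\Lambda^{-1/2})+o(1). \tag{9}$$

Let $\bar y$ take $c'$ values, so that $2\le c'\le c$. Let $\mathcal A$ be the space of functions of $\bar y$ modulo constants. The functions $\phi_d=P_d^{\bar y}(\bar y)$, $1\le d<c'$, form a basis of $\mathcal A$. Define $L:\mathbb S\to\mathcal A$ by
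$$L\Theta=\mathrm E[R\Gamma^*\Theta\mid\bar y].$$
We have $\mathrm E[fR\Gamma^*\Theta]=\langle\Gamma Rf,\Theta\rangle$. Applying (8) to the indicators of the values of $\bar y$ gives
$$\|L\|=O(1),\qquad La^{\otimes d}=\phi_d+O(\Lambda^{-1/2})+o(1). \tag{10}$$

*Step 3: a map of nearly low rank.* Apply (3) to $G(x)=(b^\top x)\psi(y)$. This gives
$$\sum_{k\ge1}k\,\mathrm E[\psi^{(k-1)}(y)]\,\langle P_k^x(x),b\otimes a^{\otimes(k-1)}\rangle=(b^\top x)\psi(y)-\sum_{k\ge0}\mathrm E[(b^\top x)\psi^{(k)}(y)]\,P_k^y(y).$$
Choose $B$ in (6) with contraction tensors $k\,\mathrm E[\psi^{(k-1)}(y)]\,a^{\otimes(k-1)}$. Multiply the identity by $R\Gamma^*\Theta$ and take expectations. The left side becomes $b^\top B\Theta$.

On the right, three estimates apply:

- $\|(b^\top x)\psi(y)\|_2\le K|b|\,\|\psi(y)\|_4=o(1)|b|$, because $\psi(\bar y)=0$.
- $\mathrm E[x\psi^{(k)}(y)]$ tends to the limiting value of $\mathrm E[\bar m\psi^{(k)}(\bar y)]$, by (1).
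- $P_k^y(y)-P_k^{\bar y}(\bar y)\to0$ in $L^2$.

Since $\|R\Gamma^*\|\le\sqrt\Lambda$, it follows that
$$\|B-\mathcal NL\|=o(1). \tag{11}$$

*Step 4: exact correction.* For $\mathbf d\in\{1,\dots,c'-1\}^c$, let $F^0_{\mathbf d}$ be the reduction of Lemma 1 to order $\sum_id_i$. If $|v-a^{\otimes c}|\le\theta$, then (5) and (9) give
$$\Sigma_\Lambda^{\otimes c}v=\zeta^{\otimes c}+O(\Lambda^{-1/2})+o(1).$$
Hence, by (10) and uniformly in $v$,
$$L^{\otimes c}F^0_{\mathbf d}\Sigma_\Lambda^{\otimes c}v=\phi_{d_1}\otimes\dots\otimes\phi_{d_c}+O(\Lambda^{-1/2})+o(1).$$
For large fixed $\Lambda$ and large $n$, these vectors are a small perturbation of a basis of $\mathcal A^{\otimes c}$. A combination of them with coefficients $\gamma_{\mathbf d}=O(1)$ therefore equals $g_*^{\otimes c}$ exactly.

Use $F_{\mathbf d}=\gamma_{\mathbf d}F^0_{\mathbf d}$ in (6), and zero for the other $\mathbf d$. The resulting $h$ has norm $O(1)$, which is at most $\Lambda$ when $\Lambda$ is large. By (11), replacing $B$ by $\mathcal NL$ changes (6) by $o(1)$. The modified map has rank at most $c^c$ and sends $v$ to $(\mathcal Ng_*)^{\otimes c}=a^{\otimes c}$. Both conclusions thus hold for large $n$, a contradiction. ∎

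### C. Algorithm

The vector $h$ in Proposition 1 is unknown, but it can be guessed.

**Lemma 3.** *Let $T$ be a pencil from $X$ to $X$, with $\dim X=N\ge2$ and $\|T\|\le A$. Let $|u|=1$ and $0<\theta<1$. Suppose that every $v$ with $|v-u|\le\theta$ admits $h$ such that $|h|\le A$, $|T_hv-u|\le\theta/10$, and $T_h$ is within $\theta/10$ of a map of rank at most $\rho$. Then a polynomial-time procedure outputs a point within $2\theta$ of $u$ with probability at least $N^{-C}$, where $C=C(A,\theta,\rho)$.*

*Proof.* Put $\sigma=\theta/(100A)$ and start with $\mathcal U=X$. Repeat the following $\lceil\log N\rceil$ times: draw $g\sim N(0,\sigma^2I_H)$, and replace $\mathcal U$ by the span $\mathcal U'$ of the left singular vectors of $T_g|_{\mathcal U}$ with singular values above $\theta/5$.

Suppose that $\mathcal U$ contains some $v$ with $|v-u|\le\theta$, and take the corresponding $h$. Split $g=g_\parallel+g_\perp$ along $h$. The event $|g_\parallel-h|\le\sigma$ has probability bounded below in terms of $A$ and $\theta$. Independently, Markov's inequality shows that with probability at least $1/2$,
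$$|T_{g_\perp}v|\le\theta/25,\qquad \big|T_{g_\perp}|_{\mathcal U}\big|^2\le(\theta/50)^2\dim\mathcal U .$$

On these events $|T_gv-u|\le0.16\,\theta$. Projecting $T_gv$ onto $\mathcal U'$ moves it by at most $(\theta/5)|v|\le0.4\,\theta$. Thus $\mathcal U'$ again contains a point within $\theta$ of $u$.

Moreover, $T_g|_{\mathcal U}$ is the sum of a map of rank at most $\rho$, a map of norm at most $0.11\,\theta$, and $T_{g_\perp}|_{\mathcal U}$. The last map has at most $\dim\mathcal U/20$ singular values above $0.09\,\theta$. Hence
$$\dim\mathcal U'\le\rho+\dim\mathcal U/20 .$$

All steps succeed with probability $N^{-O(1)}$, and the final dimension is then at most $2\rho+1$. A uniform point in the ball of radius 3 of the final space is within $2\theta$ of $u$ with probability at least $(\theta/3)^{2\rho+1}$. ∎

The complete algorithm has four steps.

1. Centre and whiten the sample, and estimate $\Sigma$.
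2. For each integer $\Lambda\le\Lambda_0$, form the pencil $T^\Lambda$.
3. Run the procedure of Lemma 3 on each pencil polynomially many times.
4. Reshape each output as a $p\times p^{c-1}$ matrix. List its leading left singular vector with both signs, and undo the whitening.

*Proof of Theorem 1.* The entries of $\Sigma$ are fixed polynomials in moments of order at most $2D$. By A2 and Chebyshev's inequality, polynomially many samples estimate these moments and the whitening to any inverse-polynomial accuracy, with probability $0.999$. The rotation left undetermined by whitening is immaterial.

The map $\Sigma\mapsto\Sigma_\Lambda$ is 1-Lipschitz in operator norm, so each estimated pencil can be made accurate to $\theta/(40\Lambda)$. By Proposition 1, for each admissible $a$ one of them satisfies Lemma 3 with $u=a^{\otimes c}$. An output within $2\theta$ of $a^{\otimes c}$ has a best rank-one approximation within $4\theta$ of $a^{\otimes c}$. Its left singular vector is then within $6\theta\le\varepsilon$ of $\pm a$.

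Finally, take $J_0\ge\varepsilon^{-2}$. Since $S_B\preceq I$, (1) places every admissible $a$ within $\varepsilon$ of the span of the means. These directions therefore have a $4\varepsilon$-net of bounded size. A union bound over the net and a rescaling of $\varepsilon$ finish the proof. ∎

### D. Link With Classification and L1-PCA

In both corollaries, A1 holds, all priors are at least $\pi_0$, and $\|b^\top\xi\|_q\le K\|b^\top\xi\|_2$ for all $b$.

**Corollary 1.** *Let $S_W$ be invertible, and let all Mahalanobis distances between class means lie in $[\Delta,\rho\Delta]$. Fix $c,\pi_0,K,\rho,\varepsilon$. If $\Delta$ exceeds a constant depending only on these parameters, then polynomially many unlabelled samples and $O(\log p)$ labelled samples yield, in polynomial time and with probability $0.9$, a classifier with error at most $2\varepsilon$.*

*Proof.* Use coordinates in which $S_W=I$. A random unit vector in the span of the means shrinks a given difference by a factor below $c^{-3}$ with probability at most $c^{-5/2}$. Some direction therefore keeps all gaps at least $\Delta/c^3$, and its Fisher ratio is at least $\pi_0^2\Delta^2/c^6$.

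Rescale it to a vector $a$ with $\mathrm{Var}(a^\top x)=1$. The projected means are bounded by $\pi_0^{-1/2}$ and have gaps at least $\delta=1/(2\rho c^3)$. For large $\Delta$, Theorem 1 lists a vector $w$ with $\|w^\top x-a^\top m\|_2\le\delta\sqrt\varepsilon/4$.

For each listed vector, try all sets of $c-1$ thresholds on a grid of mesh $\delta/4$, and all labellings of the resulting intervals. By Chebyshev's inequality, one of these $p^{O(1)}$ classifiers has error at most $\varepsilon$. By Hoeffding's inequality, the best one on $O(\varepsilon^{-2}\log p)$ labelled samples has error at most $2\varepsilon$. ∎

**Corollary 2.** *Let $c=2$, and let $u$ be the unit Fisher direction of the whitened data. If $J(u)$ is large and $\varepsilon$ is small in terms of $\pi_0,K$, then the iterates $w_j$ of (2), started within $\varepsilon$ of $u$, satisfy*
$$\liminf_j J(w_j)\ge J(u)-C(\pi_0,K).$$

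*Proof.* Put $\tau^2=1/(1+J(u))$, so that $S_W=I-(1-\tau^2)uu^\top$. A unit vector $w$ with $d=|w-u|\le1/2$ has $w^\top S_Ww\le\tau^2+d^2$. The two values of $w^\top m$ have opposite signs and are bounded away from zero. By the fourth-moment bound, $\mathrm{sign}(w^\top x)\ne\mathrm{sign}(u^\top m)$ with probability $O((\tau^2+d^2)^2)$.

The vector $\mathrm E[x\,\mathrm{sign}(u^\top m)]$ is a positive multiple of $u$, bounded away from zero. By (1), one iteration therefore replaces $d$ by $O(\tau^2+d^2)$. Hence $\limsup d=O(\tau^2)$, and $1+J(w)\ge\tau^{-2}-d^2\tau^{-4}$ gives the claim. ∎

Theorem 1 supplies such a starting point. From it, L1-PCA nearly attains the supervised Fisher ratio, even for the unbalanced priors at which its global maximum can fail [2].

For many noise laws, labels are not needed to screen the list either. Suppose that every projection of $\xi$ has $c$-means cost at least $\omega$ times its variance. Conditioning on the class shows that the $c$-means cost of $w^\top x$ lies between $\omega/(1+J(w))$ and $1/(1+J(w))$, for unit $w$. This one-dimensional statistic determines $1+J(w)$ within a factor $1/\omega$.

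## IV. The Low Dispersion Regime

In this section and Appendix B, A1 and A2 are replaced by the conditions below, and $D=2c-1$. The symbol $\hat{\mathrm E}$ denotes a sample average. Centre the means, let $r=\operatorname{rank}S_B\ge1$, and write $m=Uz$, where $z\in\mathbb R^r$ has zero mean and identity covariance.

*Assumption B1:* We observe $x_t=\mu_{\ell_t}+\xi_t$ for $t=1,\dots,n$. The $\xi_t$ are arbitrary fixed vectors. The labels are independent and identically distributed, with priors at least $\pi_0$. After seeing the labels, an adversary may replace up to $\beta^3n$ of the $\xi_t$.

*Assumption B2:* For the final data, the sample covariance is invertible, and some $p\times r$ matrix $A$ satisfies
$$A^\top U=I,\qquad\hat{\mathrm E}|A^\top(\xi-\hat{\mathrm E}\xi)|^{2D}\le\beta^{2D}.$$

Nothing is required of the noise in the other $p-r$ directions.

**Theorem 2.** *For every $c$, $\pi_0$ and $\varepsilon\in(0,1)$ there are $\beta>0$ and a randomized algorithm, taking $r$ as input, with the following property. Assume B1 with $n\ge p^{2c-1}/\beta^2$. With probability at least $1-e^{-p}$ over the labels, the following holds whenever B2 does. In $O(n\,p^{O(c)})$ operations, the algorithm lists $O(p^{r+\varepsilon})$ matrices. With probability at least $0.99$, one of them, $W$, satisfies*
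$$\hat{\mathrm E}|W^\top x-\Omega z|^2\le\varepsilon$$
*for some orthogonal matrix $\Omega$, where $x$ denotes the whitened sample.*

Let $\mathbb S'(V)=\bigoplus_{k=2}^D\mathrm{Sym}^k(V)$. For a matrix $B$, let $B_*$ act on order $k$ as $B^{\otimes k}$. Let $\mathcal P_0$ consist of the polynomials of degree at most $D$ with $\hat{\mathrm E}G=0$ and $\hat{\mathrm E}\nabla G=0$. Put
$$\Theta(G)=(\hat{\mathrm E}\nabla^kG)_{k=2}^D,\qquad |G|_S^2=\sum_{k\ge1}\hat{\mathrm E}|\nabla^kG|^2 .$$
The algorithm is based on the ridge regression
$$G_w=\arg\min_{G\in\mathcal P_0}\ \hat{\mathrm E}(w^\top x-G)^2+\lambda|G|_S^2+\lambda^{-1}|\Theta(G)|^2, \tag{12}$$
which defines a linear map $\Psi w=\Theta(G_w)/\lambda$. One run builds the columns $w_1,\dots,w_r$ of a candidate by performing these steps for $i=1,\dots,r$.

1. Compute $\Psi$ with a constant $\lambda=\lambda_i$.
2. Let $\Pi$ project onto $V=\{w_1,\dots,w_{i-1}\}^\perp$. Take a polar decomposition $\Pi_*\Psi|_V=TS$, where $T:V\to\mathbb S'(V)$ is an isometry and $S\succeq0$. View $T$ as a pencil on $V$ by contracting all indices but the first.
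3. Choose $v_0$ uniformly from an orthonormal basis of $V$. Given $v_j$, draw $g$ with density $|T_gv_j|^2$ relative to the standard Gaussian law, and set $v_{j+1}=T_gv_j/|T_gv_j|$.
4. Stop at a uniformly random time at most $C\log p$, and call the result $w_i$.

Appendix B shows that $O(p^{r+\varepsilon})$ runs suffice.

## V. Limiting Examples

*1) A List Is Necessary:* Let $x$ be uniform on $\{\pm1\}^p$, plus small spherical Gaussian noise. Each of the $p$ signs is a valid label under A1 and A2, with a large Fisher ratio. The law of $x$ does not reveal which is intended, so a list needs $\Omega(p)$ entries.

Given the observations, $k$ binary labels have only $2^k$ possible patterns. They identify a uniformly chosen coordinate with probability at most $2^k/p$. The order $\log p$ in Corollary 1 is thus optimal.

Taking any $r$ signs as the label gives $\binom pr$ possible subspaces with $c=2^r$. For these $c$, the exponent $r$ in Theorem 2 cannot be lowered.

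*2) Equal Covariances Do Not Suffice in Theorem 2:* Let $x$ be uniform on the $2p$ points $\pm\sqrt p\,e_j$. Every $a\in\{\pm p^{-1/2}\}^p$ defines two balanced classes through $a^\top x=\pm1$. They have equal covariances and no noise along $a$. Exponentially many of these directions are far apart, so no polynomial list covers them.

*3) Dependence on the Number of Classes:* Even for Gaussian noise, statistical query lower bounds indicate that the exponent of $p$ must grow with $c$ [21].

## VI. Conclusion

For a fixed number of translated classes with bounded moments, the strongly discriminant directions can be approximately listed in polynomial time, without labels or a noise model. When the whole discriminant subspace has low dispersion and the priors are bounded below, the noise in the remaining directions may be adversarial.

Directions with small Fisher ratio and classes of different shapes are not covered. The constants in Theorem 1 are not explicit, and those in Corollary 1 also depend on the ratio of the largest to the smallest class distance. The algorithms have not been tested numerically.

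## Appendix

### A. Proofs of Lemmas 1 and 2

Let $M(t)=\mathrm Ee^{t^\top\bar m}$. We use the following fact: a linear combination of $N$ distinct exponentials that vanishes to order $N$ at the origin is identically zero. It follows by restricting to a generic line and using a Vandermonde determinant.

*Proof of Lemma 1.* The function $\varphi=\partial_a\log M$ is bounded on real arguments, its Taylor tensors are the $\zeta_k$, and $\nabla\varphi(0)=a$ by (7).

For $0\le d<c^2$, let $\mathcal R_d\subset\mathrm{Sym}^d$ be spanned by all contractions of $\zeta_1,\dots,\zeta_D$ down to order $d$. Identify symmetric tensors with homogeneous polynomials. If $\Theta\perp\mathcal R_d$, then $\Theta(\nabla)\varphi$ vanishes to order $D-d+1$ at the origin. But $M^{d+1}\Theta(\nabla)\varphi$ is a combination of at most $(d+2)^c\le D-d$ exponentials. Hence $\Theta(\nabla)\varphi\equiv0$.

Let $\mathcal I$ be the ideal generated by the homogeneous polynomials that annihilate $\varphi$. Its complex zero set $Z$ is a cone, contains the origin, and is closed under conjugation. By the preceding paragraph, $\nu^{\otimes d}$ belongs to the complexification of $\mathcal R_d$ for all $\nu\in Z$ and $d<c^2$.

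Suppose that a real vector $b$ satisfies $b^\top\nu=0$ on $Z$. By Hilbert's Nullstellensatz, a power of $b^\top t$ lies in $\mathcal I$. Thus $\varphi$ is polynomial along lines parallel to $b$. Being bounded, it is constant along them, so $b^\top a=\partial_b\varphi(0)=0$.

It follows that $a$ lies in the complex span of $Z$. Write $a=\nu_1+\dots+\nu_c$ with $\nu_i\in Z$. Then
$$a^{\otimes d}=\sum_{d_1+\dots+d_c=d}\binom d{d_1,\dots,d_c}\,\mathrm{sym}\big(\nu_1^{\otimes d_1}\otimes\dots\otimes\nu_c^{\otimes d_c}\big).$$
Taking real parts expresses $a^{\otimes d}$ as a reduction of $\zeta^{\otimes c}$. ∎

*Proof of Lemma 2.* For any $\psi$ vanishing at the values $y_j$ of $\bar y$, the map $\mathcal N$ annihilates constants, because $\mathrm EP_k^{\bar y}(\bar y)=0$ for $k\ge1$.

Let $g_*$ be the indicator of $\{\bar y=y_1\}$ divided by its probability. As $\psi$ ranges over the admissible polynomials, $\mathcal Ng_*$ ranges over a linear space. It suffices to show that every $b$ orthogonal to this space is orthogonal to $a$.

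For such $b$, the functional $\psi\mapsto-b^\top\mathcal Ng_*$ on all polynomials of degree less than $D$ is a combination of evaluations at the $y_j$. Applying it to the Taylor coefficients of $\psi(y)=e^{\tau y}$ gives
$$e^{\tau y_1}\,\frac{\partial_bM(\tau a)}{M(\tau a)}=\sum_j\gamma_je^{\tau y_j}+O(\tau^D).$$
After multiplication by $M(\tau a)$, at most $c^2\le D$ exponentials occur, so the identity is exact.

Thus $\partial_b\log M(\tau a)$ is a combination of real exponentials. It is also bounded on the real line, and hence constant. Its derivative at zero is $b^\top a$ by (7), so $b^\top a=0$. ∎

### B. Proof of Theorem 2

In parts 1 and 2, constants depend only on $c$ and $\pi_0$. The norms $\|\cdot\|_s$ refer to the sample, while $\mathrm E$ averages over the label distribution. Note that $|z|\le\pi_0^{-1/2}$.

*1) Sampling Identity:* Put
$$\nu(G;u)^2=\sum_{k=0}^D|(U^\top)^{\otimes k}\nabla^kG(u)|^2,\qquad\nu(G)^2=\hat{\mathrm E}\,\nu(G;x)^2 .$$

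**Lemma 4.** *With probability at least $1-e^{-p}$, for every replacement allowed in B1, every $G$ of degree at most $D$, and every $f=f(\ell)$ with $|f|\le1$,*
$$\hat{\mathrm E}[fG]=\sum_{k=0}^D\big\langle\hat{\mathrm E}\nabla^kG,\;U^{\otimes k}\mathrm E[fP_k^z(z)]\big\rangle+O(\beta\,\nu(G)). \tag{13}$$

*Proof.* It suffices to treat the $c$ class indicators. Let $Y_t(G)$ be the contribution of sample $t$ to the difference between the left side and the sum. Before replacement, $Y_t(G)$ has mean zero, by (3) applied to $u\mapsto G(\xi_t+Uu)$. Tayl's formula shows that $\nu(G;\xi_t)$ and $\nu(G;x_t)$ are comparable, and each bounds $|Y_t(G)|$ up to a constant.

Fix a set $E$ of indices that omits at most $\beta^3n$ of them. Normalize $G$ by $\sum_{t\in E}\nu(G;\xi_t)^2=n$. Hoeffding's inequality gives
$$\Pr\Big\{\Big|\sum_{t\in E}Y_t(G)\Big|>C'\beta n\Big\}\le2e^{-C'^2\beta^2n/C}.$$
Modulo the kernel of this seminorm, a $1/2$-net of such $G$ has at most $5^{(p+1)^D}\le e^{C\beta^2n}$ elements. There are also at most $e^{C\beta^2n}$ sets $E$. A union bound with large $C'$ handles the unreplaced indices. By Cauchy–Schwarz, the others contribute $O(\beta^{3/2}\nu(G))$. ∎

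Identity (13) is affine invariant, so we now whiten the sample. Taking $G=1$ shows that the sample and population moments of $z$ differ by $O(\beta)$. By B2, $y=A^\top x$ then satisfies $\|y-z\|_{2D}=O(\beta)$.

Linear $G$ gives $\hat{\mathrm E}[xz^\top]=U+O(\beta(1+\|U\|))$, so $\|U\|=O(1)$. Since $A=\hat{\mathrm E}[xy^\top]$, we get $A=U+O(\beta)$. Together with $A^\top U=I$, this places both matrices within $O(\beta)$ of a matrix $Q$ with orthonormal columns. In particular,
$$\|Q^\top x-z\|_2=O(\beta),\qquad\nu(G)=O(\|G\|_2+|G|_S). \tag{14}$$

*2) Analysis of the Regression:* For $v\in\mathbb R^r$, put $\kappa v=(\mathrm E[(v^\top z)P_k^z(z)])_{k=2}^D$. There is $\sigma=\sigma(c,\pi_0)>0$ such that, for unit $v$,
$$\sum_{k=2}^D\langle(\kappa v)_k,v^{\otimes k}\rangle^2\ge\sigma^2. \tag{15}$$
Indeed, the $k$th inner product is the cumulant of $v^\top z$ of order $k+1$, divided by $k!$. If all vanished, a variable with at most $c$ values would match $2c$ Gaussian moments. This is impossible, as the square of a degree-$c$ polynomial vanishing at those values shows. Compactness gives (15).

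**Lemma 5.** *If $\sqrt\beta\le\lambda\le1$, then $\|\Psi\|\le\lambda^{-1/2}$ and*
$$\|Q_*^\top\Psi-\kappa Q^\top\|=O(\lambda^{1/2}),\qquad\|\Psi Q-Q_*\kappa\|=O(\lambda^{1/4}). \tag{16}$$

*Proof.* For unit $w$, the minimum in (12) is at most one. Hence $\|w^\top x-G_w\|_2\le1$, $|G_w|_S\le\lambda^{-1/2}$ and $|\Theta(G_w)|\le\lambda^{1/2}$. The normal equations are
$$\langle\Psi w,\Theta(G)\rangle=\hat{\mathrm E}[(w^\top x-G_w)G]-\lambda\langle G_w,G\rangle_S,\qquad G\in\mathcal P_0. \tag{17}$$

For unit $\vartheta\in\mathbb S'(\mathbb R^r)$, take $G=\sum_k\langle\vartheta_k,P_k^y(y)\rangle$, using the sample law of $y$. Then $G\in\mathcal P_0$, $\Theta(G)=A_*\vartheta$ and $|G|_S=O(1)$. Moreover, $G$ is within $O(\beta)$ in $L^2$ of $f=\sum_k\langle\vartheta_k,P_k^z(z)\rangle$.

The right side of (17) is therefore $\hat{\mathrm E}[f(w^\top x-G_w)]+O(\lambda^{1/2})$. By (13), this equals $\langle\kappa U^\top w,\vartheta\rangle+O(\lambda^{1/2})$. Replacing $A$ and $U$ by $Q$ proves the first bound in (16).

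Now let $w=Qv$ with $|v|=1$, and take $G=G_w$ in (17). By (13) and (14),
$$\|G_w\|_2^2+\lambda|G_w|_S^2+\lambda|\Psi w|^2=\hat{\mathrm E}[(w^\top x)G_w]\le\lambda\langle\Psi w,U_*\kappa v\rangle+C\beta(\|G_w\|_2+|G_w|_S).$$
Absorbing the last term into the left side costs $O(\beta^2/\lambda)$. Thus
$$|\Psi w|^2\le\langle\Psi w,Q_*\kappa v\rangle+O(\lambda).$$
By the first bound, this inner product is $|\kappa v|^2+O(\lambda^{1/2})$. Expanding $|\Psi w-Q_*\kappa v|^2$ proves the second. ∎

*3) Analysis of the Iteration:*

**Lemma 6.** *For $\eta\in(0,1/2)$ there are $\theta,C>0$, depending only on $\eta$ and $c$, with the following property. Let $T:V\to\mathbb S'(V)$ be an isometry, with $\dim V\le p$. Let $F\subset V$ have dimension between $1$ and $c$, and suppose that $\operatorname{dist}(Tv,\mathbb S'(F))\le\theta$ for all unit $v\in F$. Then for some $j\le C\log p$, the iterates in step 3 satisfy*
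$$\Pr\{\operatorname{dist}(v_j,F)\le\eta\}\ge e^{-4}p^{-1-4\eta}.$$

*Proof.* Put $H_F=\bigoplus_{k=1}^{D-1}F^{\otimes k}$, and let $s=s(c)$ be an upper bound on its dimension. Set
$$\omega=\eta^3,\qquad\delta=\eta^4/(10s),\qquad\theta=\delta^2/5 .$$
Consider the unnormalized iterates $u_0=v_0$ and $u_{j+1}=T_{g_{j+1}}u_j$. The algorithm's law $\mathsf P$ up to time $j$ has density $|u_j|^2$ relative to the law with independent standard Gaussian $g_i$.

Let $\mathrm E_\delta$ refer instead to independent $g_i\sim N(0,I+\delta P_{H_F})$, where $P$ denotes an orthogonal projector. Define
$$a_j=\mathrm E_\delta|u_j|^2,\quad b_j=\mathrm E_\delta\operatorname{dist}(u_j,F)^2,\quad e_j=\mathrm E_\delta\operatorname{dist}(Tu_j,F\otimes H_F)^2 .$$
Swapping the first two indices fixes $Tu_j$ and maps $F^\perp\otimes H_F$ into $F\otimes H_F^\perp$. The block $F^\perp\otimes H_F$ therefore carries at most half of $e_j$. Consequently,
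$$(1+\delta)a_j-\delta e_j\le a_{j+1}\le(1+\delta)a_j-\tfrac\delta2e_j,\qquad b_{j+1}\le e_j\le b_j+3\theta a_j. \tag{18}$$

Suppose first that $u_0$ is a fixed unit vector in $F$. Then $e_j\le\delta a_j$ for all $j$, by induction from (18) and the inequality $\delta/(1+\delta-\delta^2)+3\theta\le\delta$. Hence $a_j\ge(1+\delta-\delta^2)^j$ for this start. Since $a_j$ is a nonnegative quadratic form in $u_0$, the actual random start satisfies
$$a_j\ge(1+\delta-\delta^2)^j/p. \tag{19}$$

As long as $b_{j+1}>\omega a_{j+1}$, (18) gives $a_{j+1}\le(1+\delta)a_j/(1+\delta\omega/2)$. Compare this with (19), using $(1+\delta\omega/2)(1-\delta^2)\ge e^{\delta\omega/4}$. It follows that $b_j\le\omega a_j$ for some
$$j\le1+4\log p/(\delta\omega).$$

Fix this $j$. Let $\mathsf Q$ have density $|u_j|^2/a_j$ relative to the law of $\mathrm E_\delta$. By Markov's inequality, the event $\mathcal E=\{\operatorname{dist}(v_j,F)\le\eta\}$ has $\mathsf Q(\mathcal E)\ge1-\eta$.

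Under $\mathsf Q$, each $g_i$ is conditionally a Gaussian reweighted by a nonnegative quadratic form. The Gaussian fourth-moment formula gives $\mathrm E_{\mathsf Q}|P_{H_F}g_i|^2\le(1+\delta)(\dim H_F+2)$. The Gaussian likelihood ratio and (19) then yield
$$\mathrm{KL}(\mathsf Q\|\mathsf P)\le-\log a_j+j\Big[\delta+\frac s2\big(\delta-\log(1+\delta)\big)\Big]\le\log p+2sj\delta^2\le(1+\eta)\log p+1 .$$
The claim follows from the data-processing bound $\mathsf Q(\mathcal E)\log(1/\mathsf P(\mathcal E))\le\mathrm{KL}(\mathsf Q\|\mathsf P)+\log2$. ∎

*4) Deflation:* Suppose that $w_1,\dots,w_{i-1}$ lie within $\eta_{i-1}$ of the range of $Q$, with $\eta_0=0$. Orthonormalization gives a matrix $Q'=Q+O(\eta_{i-1})$ with orthonormal columns whose range contains these vectors. Both errors in (16), with $Q'$ in place of $Q$, are at most
$$\delta_i=C\big(\lambda_i^{1/4}+\eta_{i-1}\lambda_i^{-1/2}\big).$$

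Let $Q_i=Q'Y$ be an orthonormal basis of $F=V\cap\operatorname{range}Q'$, so that $\Pi Q'=Q_iY^\top$. The same two bounds then hold for $\Pi_*\Psi|_V=TS$, with $Q_i$ and $\kappa_i=Y_*^\top\kappa Y$ in place of $Q$ and $\kappa$. By (15), all singular values of $\kappa_i$ are at least $\sigma$.

Take unit singular vectors with $\kappa_iv=\alpha\vartheta$, and put $w=Q_iv$ and $\chi=(Q_i)_*\vartheta$. The two bounds imply
$$|Sw-\alpha T^\top\chi|\le\delta_i,\qquad|ST^\top\chi-\alpha w|\le\delta_i .$$
Subtracting gives $|(S+\alpha I)(w-T^\top\chi)|\le2\delta_i$. Since $S\succeq0$, we obtain $|Tw-\chi|^2\le4\delta_i/\sigma$. Hence $T$ maps unit vectors of $F$ to within $2\sqrt{r\delta_i/\sigma}$ of $\mathbb S'(F)$, and Lemma 6 applies when $\delta_i$ is small.

The constants are chosen backwards. Start with $\eta_r$ a small multiple of $\varepsilon$. Given $\eta_i$, choose $\lambda_i$ and then $\eta_{i-1}$ so small that Lemma 6 applies with $\eta=\eta_i/2$, and $\|Q'-Q\|\le\eta_i/2$. Finally choose $\beta\le\min_i\lambda_i^2$ sufficiently small.

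Each round then succeeds with probability at least $p^{-1-2\eta_i}/(C\log p)$. A whole run succeeds with probability at least $p^{-r-\varepsilon}/C$. A successful run gives $W=Q\Omega^\top+O(\eta_r)$ for an orthogonal $\Omega$, and (14) gives the stated accuracy. All linear algebra takes place in dimension $p^{O(c)}$, which proves the running time. ∎
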